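\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks[2]
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\EE}{\mathscr E}
\newcommand{\HH}{\mathscr H}
\newcommand{\PP}{\mathscr P}
\newcommand{\cA}{\mathscr A}
\newcommand{\sP}{\mathsf P}
\newcommand{\vv}{\varepsilon}
\newcommand{\ess}{\mathrm{ess}}
\newcommand{\diag}{\operatorname{diag}}

\title{\bf Exact Diagonalization of Weighted Dirichlet Forms for the Infinite-Dimensional Dirichlet Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the infinite-dimensional Dirichlet distribution, and for the Dirichlet process on any standard Borel space of types, we determine the whole spectrum of two weighted Dirichlet forms: the Feng--Miclo--Wang form with arbitrary weights $\gamma\ge1$, and the Fleming--Viot form with rates $\gamma(s)\gamma(t)$ for integrable $\gamma\geq1$. Both come from a Gaudin model with infinitely many sites, possibly a continuum. When distinct types have distinct weights, we prove a Plancherel theorem for this model: an explicit unitary transform turns the generators into multiplication operators. For weights increasing strictly to infinity it yields an orthogonal basis of product eigenfunctions. When the distribution of $1/\gamma$ is carried by an interval on which its density has an integrable reciprocal, the Plancherel measure is absolutely continuous and is found in closed form.
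\end{abstract}

\section{Introduction}

For positive numbers $\alpha_1,\dots,\alpha_N$, the Dirichlet distribution $D(\alpha_1,\dots,\alpha_N)$ is the law on the simplex $\{x\in[0,1]^N:\sum_ix_i=1\}$ with density proportional to $\prod_ix_i^{\alpha_i-1}$. It models the frequencies of $N$ types in a population at equilibrium. To allow infinitely many types, fix a standard Borel space $S$ and a finite measure $\alpha$ on $S$ of mass $\theta>0$. Following \cite{F}, let $\mu=\mu_\alpha$ be the law of the random probability measure $x$ on $S$ such that $(x(S_1),\dots,x(S_N))$ has law $D(\alpha(S_1),\dots,\alpha(S_N))$ for every measurable partition of $S$ into sets of positive mass. The guiding example is $S=\N\cup\{\infty\}$ with masses $\alpha_i>0$ and $\alpha_\infty>0$, which we call \emph{the countable case}. There $x_\infty=1-\sum_{i\in\N}x_i$, and $\mu$ is the infinite-dimensional Dirichlet distribution of \cite{FMW,Z}.

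Write $x(f)=\int f\,dx$. Let $\PP$ be the algebra of polynomials $F=q(x(f_1),\dots,x(f_r))$ with bounded measurable $f_i$, and put $\nabla F(s)=\sum_i(\partial_iq)f_i(s)$. A symmetric kernel $c$ on $S\times S$ defines $\EE_c(F,F')=\mu(\Gamma_c(F,F'))$, where
$$\Gamma_c(F,F')=\frac12\iint c(s,t)\{\nabla F(s)-\nabla F(t)\}\{\nabla F'(s)-\nabla F'(t)\}\,x(ds)x(dt).$$
We study two such forms. Their domains are specified in Section 4.
\begin{enumerate}
\item[(1)] The first type. There is a distinguished type $\infty\in S$ of mass $\alpha_\infty\in(0,\theta)$, and a measurable weight $\gamma:S\setminus\{\infty\}\to[1,\infty)$. We take $c(s,\infty)=c(\infty,s)=\gamma(s)$, and $c=0$ otherwise. In the countable case,
\begin{equation}\label{first}
\EE^{(1)}(f,f)=\mu\Big(\Big(1-\sum_{j\in\N}x_j\Big)\sum_{i\in\N}\gamma_ix_i(\partial_if)^2\Big).
\end{equation}
\item[(2)] The second type. The measure $\alpha$ is not a point mass, the weight $\gamma:S\to[1,\infty)$ satisfies $\kappa:=\alpha(\gamma)<\infty$, and $c(s,t)=\gamma(s)\gamma(t)$. In the countable case,
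\begin{equation}\label{second}
\EE^{(2)}(f,f)=\mu\Big(\sum_{i,j\in\N}\gamma_ix_i\{\delta_{ij}x(\gamma)-\gamma_jx_j\}\partial_if\,\partial_jf\Big).
\end{equation}
\end{enumerate}

For $\gamma\equiv1$ the second form belongs to the Fleming--Viot process, whose eigenspaces are the spaces of orthogonal polynomials; see \cite{S,P}. For the first form with $\gamma\equiv1$, Feng, Miclo and Wang \cite{FMW} found the spectral gap $\alpha_\infty$ and, in finite dimensions, the whole spectrum. In infinite dimensions neither unweighted form satisfies a super Poincar\'e inequality \cite{S,WZ}. That inequality is the usual tool for excluding essential spectrum and estimating eigenvalues \cite{W}, and Zhang \cite{Z} introduced weights in order to recover it. Formula \eqref{first} is exactly the first form of \cite{Z}. The second form of \cite{Z} has different diagonal coefficients from \eqref{second}, and a further factor depending on a truncation level; we do not treat it. For finite $S$, $\EE_c$ is the form of the Brownian energy process. Kim and Sau \cite{KS1,KS2} showed that its gap is attained by linear functions if all $\alpha_i\ge1$, and that this can fail otherwise; see \cite{CQS} for related models.

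In this paper we compute the spectral resolution itself. Put $z=1/\gamma$, with $z(\infty)=0$ for the first type. Then both kernels are divided differences
$$c(s,t)=\frac{\phi(z(s))-\phi(z(t))}{z(s)-z(t)},$$
with $\phi=1_{(0,\infty)}$ and $\phi(u)=-1/u$ respectively. For finitely many types, such kernels give the commuting Hamiltonians of Gaudin \cite{G}. Their eigenfunctions are classical: they are built from Heine--Stieltjes polynomials \cite{Sz,KMT,V}, and their norms are given by the Richardson--Gaudin determinant \cite{R,Sk}. Iliev \cite{I} has recently developed the finite Gaudin model for classical multivariate distributions. The finite theory proves completeness by counting solutions of the Bethe equations. With infinitely many types these equations may have no solution at all, and even in the countable case there need not be an eigenbasis (Remark \ref{cantor}). We obtain the following results, which to our knowledge are new in infinite dimensions.

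First, each generator is, up to sign, the integral of an explicit energy against a projection-valued measure on finite configurations $w=(w_1,\dots,w_n)$ of real numbers. The energies are
\begin{equation}\label{energies}
E^{(1)}(w)=\alpha_\infty\sum_a\frac1{w_a},\qquad E^{(2)}(w)=\kappa\sum_a\frac1{w_a}+\sum_{a\ne b}\frac1{w_aw_b},
\end{equation}
where sums over $a\neq b$ run over ordered pairs. We identify the support of this measure, and hence the spectrum, the essential spectrum and the spectral gap, under no further assumption on $\alpha$ or $\gamma$.

Second, and this is the main result, if $z$ is injective then an explicit transform maps $L^2(\mu)$ unitarily onto $\bigoplus_{n\ge0}L^2(\Pi_n)$ and diagonalizes all these operators. The Plancherel measure $\Pi_n$ is always a weak limit of explicit finite sums. Suppose that the image $\nu$ of $\alpha$ under $z$ is carried by an interval, and that the density $\rho$ of its absolutely continuous part has an integrable reciprocal there. Then, on $\{w_1<\dots<w_n\}$,
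\begin{equation}\label{density}
\Pi_n(dw)=(\theta)_{2n}\prod_{a=1}^n\frac{\rho(w_a)\,dw_a}{\big|G(w_a+i0)+\sum_{b\ne a}\frac2{w_a-w_b}\big|^2},\qquad G(\zeta):=\int\frac{\nu(du)}{\zeta-u},
\end{equation}
where $(\theta)_r=\theta(\theta+1)\cdots(\theta+r-1)$.

Third, in the setting of \cite{Z} with $\gamma_i$ increasing strictly to infinity, the generator $L^{(1)}$ of \eqref{first} has an orthogonal eigenbasis of products of linear functions, and
\begin{equation}\label{trace}
\prod_{i\ge2}\frac1{1-e^{-t\alpha_\infty\gamma_i}}\le\operatorname{Tr}e^{tL^{(1)}}\le\prod_{i\ge1}\frac1{1-e^{-t\alpha_\infty\gamma_i}},\qquad t>0.
\end{equation}
The two bounds differ by a single factor and do not involve $(\alpha_i)_{i\in\N}$.

Section 2 collects properties of the Dirichlet distribution. The diagonalization and the Plancherel theorem are proved in Section 3. They are applied to the first type form in Section 4 and to the second type form in Section 5.

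\section{Properties of the Dirichlet distribution}

For finite $S$ most of this section is classical, see \cite{G,Sk,Sz,V}. We give proofs because we need arbitrary $\alpha$ and exact constants. The moments of $\mu$ are
\begin{equation}\label{moment}
(\theta)_r\,\mu\big(x(f_1)\cdots x(f_r)\big)=[f_1,\dots,f_r]_\alpha:=\sum_{\sigma\in\mathfrak S_r}\ \prod_{C\text{ cycle of }\sigma}\alpha\Big(\prod_{i\in C}f_i\Big).
\end{equation}
Indeed, if the $f_i$ are indicators of cells of a partition and the cell $S_j$ occurs $k_j$ times, both sides equal $\prod_j(\alpha(S_j))_{k_j}$. Multilinearity and uniform approximation give the general case. We also use the bracket with other linear functionals in place of $\alpha$.

Let $c$ be a symmetric kernel, of any sign, which is a uniform limit of kernels measurable with respect to finite partitions of $S$. Define $L_c$ on $\PP$ by $L_c1=0$ and
$$L_cx(f)=\iint c(s,t)\{f(t)-f(s)\}\alpha(dt)x(ds),\quad L_c(FF')=FL_cF'+F'L_cF+2\Gamma_c(F,F').$$
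Integration by parts on a simplex, followed by uniform approximation, gives
\begin{equation}\label{ibp}
\EE_c(F,F')=-\mu(F'L_cF),\qquad F,F'\in\PP.
\end{equation}
Let $\PP_n$ consist of the polynomials of degree at most $n$, let $\HH_n=\overline{\PP_n}\ominus\overline{\PP_{n-1}}$, and let $\pi_n$ be the projection onto $\HH_n$. Then $L^2(\mu)=\bigoplus_{n\ge0}\HH_n$. Write $L^\circ$ for the operator with $c\equiv1$, and $\lambda_n=n(n-1+\theta)$. Since $L^\circ$ is symmetric and $(L^\circ+\lambda_n)\PP_n\subset\PP_{n-1}$, we have
\begin{equation}\label{proj}
\pi_nF=\prod_{0\le k\le D,\,k\ne n}\frac{L^\circ+\lambda_k}{\lambda_k-\lambda_n}\,F,\qquad F\in\PP_D,\ D\ge n.
\end{equation}
So $\HH_n\cap\PP=\ker(L^\circ+\lambda_n)$ is dense in $\HH_n$. Each $L_c$ is symmetric and preserves all $\PP_n$, hence commutes with $\pi_n$. By \eqref{ibp} it extends to a bounded self-adjoint operator on $\HH_n$, with
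\begin{equation}\label{bound}
\|L_c\|_{\HH_n\to\HH_n}\le\lambda_n\|c\|_\infty.
\end{equation}

In Sections 2 and 3, $z:S\to\R$ is any bounded measurable function. Let $\nu$ be the image of $\alpha$ under $z$, $K$ its support, $I$ the convex hull of $K$, and $G$ as in \eqref{density}. A given $\alpha$-null set is almost surely $x$-null, so we discard such sets freely and assume $z(S)\subset K$. Put $\nu_k=\alpha(z^k)$ and $m_k=x(z^k)$; thus $\nu_0=\theta$ and $m_0=1$. For $\phi\in C^1(\R)$ let $\phi[u,v]=(\phi(u)-\phi(v))/(u-v)$, with $\phi[u,u]=\phi'(u)$. We write $L_\phi,\Gamma_\phi,\EE_\phi$ when $c(s,t)=\phi[z(s),z(t)]$. If $\phi(u)=u^{k+1}$, then
\begin{equation}\label{poly}
\begin{split}
L_\phi x(f)&=\sum_{i+j=k}\{\alpha(z^jf)m_i-\nu_j\,x(z^if)\},\\
\Gamma_\phi(x(f),x(g))&=\sum_{i+j=k}\{x(z^ifg)m_j-x(z^if)x(z^jg)\}.
\end{split}
\end{equation}

A \emph{configuration} is a point of $W_n=\{w\in\R^n:w_1\le\dots\le w_n\}$, and its coordinates are its \emph{roots}. The set $W_0$ consists of the empty configuration. Define
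$$E_\phi(w)=\sum_a\int\phi[w_a,u]\,\nu(du)+\sum_{a\ne b}\phi[w_a,w_b].$$
For $\phi(u)=u^{k+1}$ we abbreviate $T_k=-L_\phi$ and $e_k=E_\phi$. In particular $T_0=-L^\circ$, and $e_0=\lambda_n$ on $W_n$. Wherever the expressions make sense, set
$$g_a(u)=\frac1{w_a-u},\qquad t_a(w)=-\sum_{b\ne a}\frac2{w_a-w_b},\qquad B_a(w)=G(w_a)-t_a(w).$$
We call $w$ a \emph{Bethe configuration} of $\nu$ if its roots are distinct, lie outside $K$, and satisfy $B_a(w)=0$ for all $a$. These are the critical points of
$$\Phi(w)=-\sum_a\int\log|w_a-u|\,\nu(du)-2\sum_{a<b}\log|w_a-w_b|.$$
The Hessian of $\Phi$ is the positive definite matrix
$$H(w)=\diag(|G'(w_a)|)+\Lambda(w),\qquad \xi\cdot\Lambda(w)\xi=\sum_{a<b}\frac{2(\xi_a-\xi_b)^2}{(w_a-w_b)^2}.$$

\begin{lem}\label{basic}
\begin{enumerate}
\item[$(1)$] Every symmetric polynomial $Q$ on $\R^n$ equals $q(e_1,\dots,e_n)$ for a unique polynomial $q$. For fixed $Q$ and $\theta$, the coefficients of $q$ are polynomials in $\nu_1,\dots,\nu_n$.
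\item[$(2)$] The roots of a Bethe configuration lie in $I$. Let $J_1,\dots,J_r$ be distinct bounded components of $\R\setminus K$ whose endpoints are atoms of $\nu$, and let $k_1+\dots+k_r=n$. Then exactly one Bethe configuration in $W_n$ has $k_i$ roots in $J_i$ for each $i$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) With $p_i=\sum_aw_a^i$ and $p_0=n$, we have $e_k=\sum_{i+j=k}(\nu_jp_i+p_ip_j)-(k+1)p_k$. For $1\le k\le n$ this is $(\theta+2n-k-1)p_k$ plus a polynomial in $p_1,\dots,p_{k-1},\nu_1,\dots,\nu_k$. The coefficient of $p_k$ is positive, so we can solve successively for $p_1,\dots,p_n$.

(2) If $w_n>\max K$ then $B_n(w)>0$, and similarly on the left. The rest is Stieltjes' argument. The prescribed configurations with distinct roots form a bounded convex open set, on which $\Phi$ is strictly convex and tends to $+\infty$ at the boundary.
\end{proof}

For $w$ with distinct roots outside $K$, put
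$$X_a=\int\frac{x(ds)}{w_a-z(s)},\qquad \Psi_w=\prod_{a=1}^nX_a.$$

\begin{prp}\label{bethe}
With $Y_a=x(\phi[w_a,z])$,
\begin{equation}\label{off}
L_\phi\Psi_w=-E_\phi(w)\Psi_w+\sum_aB_a(w)Y_a\prod_{b\ne a}X_b.
\end{equation}
If $w\in W_n$ is a Bethe configuration, then $\Psi_w\in\HH_n$, and
\begin{equation}\label{norms}
\mu(\Psi_w^2)=\frac{\det H(w)}{(\theta)_{2n}},\qquad
\mu(m_1^n\Psi_w)=\frac{(-1)^nn!\,(\theta+n-1)_n}{(\theta)_{2n}}=:\omega_n.
\end{equation}
\end{prp}

\begin{proof}
(a) The following identities are immediate, the last one for $a\ne b$:
\begin{align*}
&\phi[u,v]\{g_a(v)-g_a(u)\}=\{\phi(v)-\phi(u)\}g_a(u)g_a(v),\\
&\{\phi(v)-\phi(u)\}g_a(u)g_b(v)\\
&\qquad=\phi[w_a,u]g_b(v)-g_a(u)\phi[w_b,v]-\{\phi(w_a)-\phi(w_b)\}g_a(u)g_b(v),\\
&\phi[u,v]\{g_a(v)-g_a(u)\}\{g_b(v)-g_b(u)\}=\frac{\phi(v)-\phi(u)}{w_a-w_b}\{g_a(u)g_b(v)-g_a(v)g_b(u)\}.
\end{align*}
Integrating them, we obtain
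$$L_\phi X_a=G(w_a)Y_a-\nu(\phi[w_a,\cdot])X_a,\qquad
\Gamma_\phi(X_a,X_b)=\frac{Y_aX_b-X_aY_b}{w_a-w_b}-\phi[w_a,w_b]X_aX_b.$$
The product rule gives \eqref{off}. For a Bethe configuration, the choice $\phi(u)=u$ shows that $\Psi_w\in\HH_n$.

(b) For the norm we use the recursion of Richardson \cite{R} and Korepin \cite{Ko}. Fix distinct $w_1,\dots,w_n$. For $A\in\R^n$, let $\ell_{w,A}$ be the linear functional on the span of the $g_a$ and $g_a^2$ with $\ell_{w,A}(g_a)=t_a(w)$ and $\ell_{w,A}(g_a^2)=A_a$. By partial fractions,
$$Z_n(w,A):=[g_1,g_1,\dots,g_n,g_n]_{\ell_{w,A}}$$
is well defined. At a Bethe configuration, $\nu$ agrees with $\ell_{w,A}$ for $A_a=|G'(w_a)|$. So by \eqref{moment} it suffices to prove
\begin{equation}\label{Z}
Z_n(w,A)=\det(\diag A+\Lambda(w)).
\end{equation}
We argue by induction, the case $n=0$ being trivial. Only a cycle containing both copies of $g_n$ depends on $A_n$. If its other members form a set $J$ with product $g_J$, the derivative of its factor in $A_n$ is $g_J(w_n)$. There are $(|J|+1)!$ cycles with these members, and $(|J|+1)!\,g_J(w_n)$ is the bracket of the members of $J$ with respect to $2\delta_{w_n}$. Summing over $J$,
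$$\partial_{A_n}Z_n(w,A)=[g_1,g_1,\dots,g_{n-1},g_{n-1}]_{\ell_{w,A}+2\delta_{w_n}}=Z_{n-1}(w',A'),$$
where $w'=(w_1,\dots,w_{n-1})$ and $A_a'=A_a+2(w_a-w_n)^{-2}$. The determinant obeys the same recursion, and the same holds for every index in place of $n$. Hence the difference of the two sides of \eqref{Z} is independent of $A$. As $\det\Lambda(w)=0$, it remains to show that $Z_n(w,0)=0$.

The functions $1,g_a,g_a^2$ are linearly independent on any $2n+1$ points other than the $w_a$. So there is a signed measure $\nu'$ on such points, of total mass one, that agrees with $\ell_{w,0}$. Take these points as types and $\nu'$ as parameter. Formula \eqref{off} is an identity between homogeneous polynomials in $x$, and remains valid. Let $\mathbb E$ be the functional on homogeneous polynomials of degree $2n$ given by the bracket. The identity $\mathbb E(F'T_1F)=\mathbb E(FT_1F')$, for $F,F'$ homogeneous of degree $n$, also remains valid: it is polynomial in the masses, and true for positive masses. Now let $w^\vv=w+(\vv,\dots,\vv)$. Since $\nu'(g_a^2)=0$, we have $B_a(w^\vv)=O(\vv^2)$. Therefore
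$$\{e_1(w^\vv)-e_1(w)\}\,\mathbb E(\Psi_w\Psi_{w^\vv})=O(\vv^2).$$
The first factor is $n(2n-1)\vv$, so $Z_n(w,0)=\mathbb E(\Psi_w^2)=0$.

(c) Let $w$ be a Bethe configuration and $h_w(f)=[fg_1,\dots,fg_n]_\nu$. For $\|f\|_\infty<1$, the exponential formula for permutations reads
$$\sum_{r\ge0}\frac1{r!}[\,\underbrace{f,\dots,f}_{r}\,]_\nu=e^{-\nu(\log(1-f))}.$$
Replace $f$ by $f+\sum_as_ag_a$ and take the coefficient of $s_1\cdots s_n$. This gives
$$\sum_{r\ge0}\frac1{r!}[\,\underbrace{f,\dots,f}_{r},g_1,\dots,g_n]_\nu=e^{-\nu(\log(1-f))}\,h_w\Big(\frac1{1-f}\Big).$$
The terms with $r<n$ vanish because $\Psi_w\in\HH_n$. Denote the identity function by $u$ and take $f=\vv u/(1+\vv u)$. Then
$$h_w(1+\vv u)=\frac{\vv^n}{n!}(\theta)_{2n}\,\mu(m_1^n\Psi_w)+O(\vv^{n+1}).$$
The left side is a polynomial in $\vv$ of degree at most $n$, whose coefficient of $\vv^n$ is $h_w(u)$. Hence $(\theta)_{2n}\mu(m_1^n\Psi_w)=n!\,h_w(u)$ and $h_w(1+\vv u)=\vv^nh_w(u)$. By homogeneity, $h_w(u+b)=h_w(u)$ for every constant $b$. Since $(u-w_n)g_n=-1$,
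$$h_w(u)=h_w(u-w_n)=-(\theta+n-1)\,[(u-w_n)g_1,\dots,(u-w_n)g_{n-1}]_\nu.$$
All entries of the last bracket vanish at $w_n$, so we may replace $\nu$ by $\nu+2\delta_{w_n}$. This measure has mass $\theta+2$, and $w'$ is one of its Bethe configurations. Induction on $n$ gives $h_w(u)=(-1)^n(\theta+n-1)_n$.
\end{proof}

Bethe configurations describe only part of the spectrum. To describe all of it, define the number of types at $u\in\R$ by
$$d(u)=\lim_{\vv\downarrow0}\dim L^2\big(\alpha|_{\{|z-u|<\vv\}}\big)\in\{0,1,\dots,\infty\}.$$
Thus $K=\{d\ge1\}$, and $d=\infty$ at every non-isolated point of $K$. Let $\Sigma_n$ be the set of $w\in W_n$ such that, for each $a$,
\begin{equation}\label{adm}
\text{either }d(w_a)\ge2,\quad\text{or }d(w_a)=0,\ w_a\ne w_b\text{ for all }b\ne a,\text{ and }B_a(w)=0.
\end{equation}
Let $\Sigma_n^{\ess}$ be the set of $w\in\Sigma_n$ with $d(w_a)=\infty$ for some $a$. As in Lemma \ref{basic}(2), $\Sigma_n\subset I^n$.

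\begin{prp}\label{finite}
If $K$ is finite, then $\Sigma_n$ is finite and $\HH_n$ is an orthogonal sum of nonzero spaces $\HH_w$, $w\in\Sigma_n$, with $-L_\phi=E_\phi(w)$ on $\HH_w$ for all $\phi$. Moreover, $\dim\HH_w=\infty$ if and only if $w\in\Sigma_n^{\ess}$.
\end{prp}

\begin{proof}
Let $K=\{u_1,\dots,u_N\}$. Suppose first that $S=K$ and $z$ is the identity. The case $N=1$ is trivial. Otherwise Lemma \ref{basic}(2) gives $\binom{n+N-2}{n}=\dim\HH_n$ Bethe configurations. The functions $\Psi_w$ are nonzero by \eqref{norms}. They are orthogonal because $e_1,\dots,e_n$ separate the points of $W_n$. So they form a basis of $\HH_n$.

In general put $S_j=\{z=u_j\}$, $\beta_j=\alpha(S_j)$, $y_j=x(S_j)$ and $x^j=x|_{S_j}/y_j$. We use the standard independence property of the Dirichlet distribution, a version of which appears in \cite[Section 2]{Z}: the variables $y,x^1,\dots,x^N$ are independent, with laws $D(\beta)$ and $\mu_{\alpha|_{S_j}}$. For $l\in\mathbb Z_+^N$ consider
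\begin{equation}\label{fused}
\Psi_v(y)\prod_jy_j^{l_j}h_j(x^j),\qquad h_j\in\HH_{l_j}(\alpha|_{S_j}),
\end{equation}
where $v$ is a Bethe configuration of $\nu+2\sum_jl_j\delta_{u_j}$. Multiplication by $\prod_jy_j^{l_j}$ is, up to a constant, a unitary map from $L^2(D(\beta+2l))$ onto $L^2(D(\beta))$. By the first paragraph and independence, the functions \eqref{fused} are total in $L^2(\mu)$.

We claim that \eqref{fused} is an eigenfunction of $-L_\phi$ with eigenvalue $E_\phi(w)$, where $w$ consists of $v$ and $l_j$ copies of each $u_j$. By \eqref{proj}, polynomials depending on finite partitions are dense in $\HH_{l_j}(\alpha|_{S_j})$. So we may assume that $S$ is finite. Then, with $c_{jk}=\phi[u_j,u_k]$,
$$L_\phi=\sum_{j,k}c_{jk}\{y_k\mathsf D_j-\mathsf N_j(\mathsf N_k+\beta_k-\delta_{jk})\},\quad
\mathsf D_j=\sum_{s\in S_j}(x_s\partial_s^2+\alpha_s\partial_s),\quad \mathsf N_j=\sum_{s\in S_j}x_s\partial_s.$$
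The product $h=\prod_jy_j^{l_j}h_j(x^j)$ is a polynomial with $\mathsf N_jh=l_jh$. The same formula for $L^\circ$ on the single block $S_j$ shows that $\mathsf D_jh=0$. Hence $\mathsf D_j(hf(y))=h\{y_j\partial_j^2+(\beta_j+2l_j)\partial_j\}f$, and
$$L_\phi(hf(y))=h\Big\{L_\phi^{\beta+2l}f-\sum_{j,k}c_{jk}l_j(\beta_k+l_k-\delta_{jk})f\Big\},$$
where $L_\phi^{\beta+2l}$ is the operator on $N$ types with masses $\beta+2l$. For $f=\Psi_v$ the two contributions add up to $-E_\phi(w)$, which proves the claim.

Finally, for $l_j\ge1$ the space $\HH_{l_j}(\alpha|_{S_j})$ is nonzero exactly when $d(u_j)\ge2$, and infinite-dimensional exactly when $d(u_j)=\infty$. So the configurations that occur are those in \eqref{adm}, with the stated multiplicities.
\end{proof}

\section{The diagonalization and the Plancherel theorem}

For a projection-valued measure $\sP$ we write $Q(\sP)=\int Q\,d\sP$. Its \emph{essential support} is the set of points all of whose neighbourhoods have projections of infinite rank.

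\begin{thm}\label{diagonal}
Let $z$ be bounded and measurable. For each $n$ there is a unique compactly supported projection-valued measure $\sP_n$ on $W_n$, acting in $\HH_n$, such that
$$-L_\phi|_{\HH_n}=E_\phi(\sP_n),\qquad\phi\in C^1(\R).$$
Its support is $\Sigma_n$, and its essential support is $\Sigma_n^{\ess}$.
\end{thm}

\begin{proof}
Uniqueness follows from Lemma \ref{basic}(1) and the Stone--Weierstrass theorem.

(a) Cut $\R$ into a locally finite family of intervals of length at most $\delta$. In each interval of positive $\nu$-measure choose a point of $K$, and replace the values of $z$ in that interval by this point. Call the resulting function $z^\delta$, mark the objects attached to it by $\delta$, and let $\delta\to0$ along a sequence. Proposition \ref{finite} provides $\sP_n^\delta$. By \eqref{bound}, $L_\phi^\delta\to L_\phi$ in operator norm on $\HH_n$. By Lemma \ref{basic}(1), $Q(\sP_n^\delta)$ then converges in norm for every symmetric polynomial $Q$. Since $\|Q(\sP_n^\delta)\|\le\sup_{W_n\cap I^n}|Q|$, it converges for every continuous $Q$ on $W_n\cap I^n$. The limit is a unital $*$-homomorphism, so it is given by a projection-valued measure $\sP_n$. As $E_\phi^\delta\to E_\phi$ uniformly on $I^n$, we get $-L_\phi=E_\phi(\sP_n)$.

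The norm and the essential norm of $Q(\sP_n)$ are the maxima of $|Q|$ over the support and over the essential support. Both norms pass to the limit. Hence $w$ belongs to the support of $\sP_n$ if and only if it is a limit of points $w^\delta\in\Sigma_n^\delta$. The same holds for the essential support, with $w^\delta\in\Sigma_n^{\delta,\ess}$. By uniqueness, this is true for every choice of the discretizations.

(b) Let $w^\delta\in\Sigma_n^\delta$ converge to $w$, and let $u$ be a root of $w$ with $d(u)\le1$. Put $C=\{a:w_a=u\}$ and $r=|C|$. Some neighbourhood of $u$ contains no other point of $K$, and there $\nu^\delta=\nu$ and $d^\delta=d$ for small $\delta$. So $B_a^\delta(w^\delta)=0$ for $a\in C$, and
$$0=\sum_{a\in C}(w_a^\delta-u)B_a^\delta(w^\delta)=r\,\nu(\{u\})+r(r-1)+o(1).$$
This forces $r=1$ and $\nu(\{u\})=0$, that is, $d(u)=0$. Then $B_a(w)=\lim B_a^\delta(w^\delta)=0$. Thus $w\in\Sigma_n$. If $w^\delta\in\Sigma_n^{\delta,\ess}$, then along a subsequence $d^\delta(w_a^\delta)=\infty$ for a fixed $a$, and so $d(w_a)=\infty$.

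(c) Conversely, let $w\in\Sigma_n$. Let $u_1,\dots,u_r$ be its roots with $d\ge2$, repeated according to multiplicity. The other roots form a Bethe configuration $v$ of $\nu+2\sum_i\delta_{u_i}$. Choose the discretizations so that each $u_i$ is an interior point of its interval and is the chosen point. Then $d^\delta(u_i)\ge d(u_i)$. The point $v$ is a strict local minimum of the function $\Phi$ of $\nu+2\sum_i\delta_{u_i}$. The corresponding functions for $\nu^\delta+2\sum_i\delta_{u_i}$ converge to it uniformly near $v$, so they have critical points $v^\delta\to v$. Together with the $u_i$, these give $w^\delta\in\Sigma_n^\delta$ converging to $w$. If $w\in\Sigma_n^{\ess}$, then $w^\delta\in\Sigma_n^{\delta,\ess}$.
\end{proof}

For the rest of this section $z$ is injective. As $S$ is standard Borel, we may identify $(S,\alpha)$ with $(K,\nu)$. The polynomials in $m_1,m_2,\dots$ are then dense in $L^2(\mu)$.

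We would like to expand $F$ using the coefficients $\mu(F\Psi_w)$. But $\Psi_w$ is undefined when a root lies in $K$, and if $K$ is an interval this is so for all $w\in\Sigma_n$, $n\geq1$. We therefore impose the Bethe equations formally in \eqref{moment}. For any $w$ with distinct roots, let $\ell_w$ be the linear functional on $\R[u]\oplus\operatorname{span}(g_1,\dots,g_n)$ which agrees with $\nu$ on polynomials and has $\ell_w(g_a)=t_a(w)$. For $F=m_{k_1}\cdots m_{k_r}$ define
\begin{equation}\label{transform}
\widehat F_n(w)=\frac1{(\theta)_{r+n}}\,[u^{k_1},\dots,u^{k_r},g_1,\dots,g_n]_{\ell_w},
\end{equation}
and extend linearly to formal polynomials in the $m_k$. With $\omega_n$ from \eqref{norms}, put
$$\Omega_n=\omega_n^{-1}\pi_n(m_1^n),\qquad \Pi_n=\langle\sP_n(\cdot)\Omega_n,\Omega_n\rangle.$$

\begin{thm}\label{plancherel}
Let $z$ be bounded, measurable and injective.
\begin{enumerate}
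\item[$(1)$] Each $\widehat F_n$ is a symmetric polynomial in $w$. The map $F\mapsto(\widehat F_n)_{n\ge0}$ extends to a unitary operator
$$U:L^2(\mu)\to\bigoplus_{n\ge0}L^2(W_n,\Pi_n).$$
It maps $\HH_n$ onto $L^2(\Pi_n)$ and turns $Q(\sP_n)$ into multiplication by $Q$. In particular it turns every $-L_\phi$ into multiplication by $E_\phi$.
\item[$(2)$] If $w\in W_n$ is a Bethe configuration, then the range of $\sP_n(\{w\})$ is spanned by $\Psi_w$, and $\Pi_n(\{w\})=(\theta)_{2n}/\det H(w)$. If $K$ is finite, these atoms make up all of $\Pi_n$.
\item[$(3)$] The map $\nu\mapsto\Pi_n$ is weakly continuous on the measures of mass $\theta$ carried by a fixed compact interval.
\end{enumerate}
\end{thm}

\begin{proof}
Fix $\theta$ and $n\ge1$. The main point is that $\Omega_n$ is cyclic. We prove this by comparing graded dimensions, a device also used for Bethe algebras in \cite{MTV}.

(a) Give the formal monomial $m_{k_1}\cdots m_{k_n}$, with all $k_a\ge1$, the \emph{grade} $\sum_a(k_a-1)$. Compute $T_k$ on it by \eqref{poly} and the product rule, and drop the monomials with fewer than $n$ factors. This defines a linear map $\widetilde T_k$ on formal homogeneous polynomials of degree $n$, with $T_k\pi_nF=\pi_n\widetilde T_kF$. By \eqref{poly}, its coefficients are polynomials in the moments of $\nu$, and it raises the grade by at most $k$. The part that raises the grade by exactly $k$ involves no moment other than $\nu_0=\theta$.

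Give the monomial $\xi_1^{j_1}\cdots\xi_n^{j_n}$ the grade $\sum_kkj_k$, and consider the linear map
$$\mathcal M:\ \xi_1^{j_1}\cdots\xi_n^{j_n}\longmapsto\widetilde T_1^{j_1}\cdots\widetilde T_n^{j_n}m_1^n.$$
Monomials of grade $r$ on the left correspond to partitions of $r$ with parts at most $n$. Those on the right correspond to partitions of $r$ with at most $n$ parts. The two numbers are equal. So, on grades at most $R$, the map $\mathcal M$ is a square block triangular matrix whose determinant depends only on $\theta,n,R$.

Suppose that this determinant is zero. Then for every $\nu$ of mass $\theta$ there is $q\ne0$, of grade at most $R$, with $q(T_1,\dots,T_n)\Omega_n=0$. By \eqref{norms}, $\mu(\Omega_n\Psi_w)=1$ for every Bethe configuration $w$. Hence $Q=q(e_1,\dots,e_n)$ vanishes at all of them. By Lemma \ref{basic}(1), $Q$ is a nonzero polynomial, and its degree is at most $R$. Take $\nu$ uniform on $\{0,1/N,\dots,1\}$ and normalize $Q=Q_N$. By Lemma \ref{basic}(2), every point of $W_n\cap[0,1]^n$ is within $1/N$ of a Bethe configuration in each coordinate. A limit point of $(Q_N)$ is therefore a nonzero polynomial vanishing on $W_n\cap[0,1]^n$, which is impossible.

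Thus $\mathcal M$ is invertible for every $\nu$, and the entries of its inverse are polynomials in the moments.

(b) Let $F$ be a formal polynomial in the $m_k$ of degree $D$. Applying the factors of \eqref{proj} with $n<k\le D$ lowers its formal degree to at most $n$ without changing $\pi_nF$. By (a),
\begin{equation}\label{cyclic}
\pi_nF=Q_F(\sP_n)\Omega_n,
\end{equation}
where $Q_F$ is a symmetric polynomial whose coefficients are polynomials in finitely many moments of $\nu$. Such $F$ are dense, so $\Omega_n$ is cyclic for $\sP_n$. Hence $Q(\sP_n)\Omega_n\mapsto Q$ extends to a unitary map from $\HH_n$ onto $L^2(\Pi_n)$, which has the stated intertwining property.

To finish (1) we show that $Q_F=\widehat F_n$. For $R$ large, both are rational functions of $(w,\nu_1,\dots,\nu_R)$, regular where the roots are distinct. If $w$ is a Bethe configuration of $\nu$, both equal $\mu(F\Psi_w)$, by \eqref{cyclic} and \eqref{moment}. Choose a measure of mass $\theta$ with $R+n+1$ atoms, and one of its Bethe configurations. The functions $1,u,\dots,u^R,g_1,\dots,g_n$ are linearly independent on these atoms. So, for all nearby values of $(w,\nu_1,\dots,\nu_R)$, a small change of the masses produces a positive measure of mass $\theta$ with these moments and with $G(w_a)=t_a(w)$ for all $a$. The two rational functions thus agree on an open set, and hence identically.

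(c) For a Bethe configuration $w$, \eqref{off} and Lemma \ref{basic}(1) show that $\Psi_w$ lies in the range of $\sP_n(\{w\})$. By cyclicity this range has dimension one. So $\Pi_n(\{w\})=\mu(\Omega_n\Psi_w)^2/\mu(\Psi_w^2)$, and (2) follows from \eqref{norms} and Proposition \ref{finite}.

Finally, for a symmetric polynomial $Q=q(e_1,\dots,e_n)$ we have $\int Q\,d\Pi_n=\mu(\Omega_n\,q(T_1,\dots,T_n)\Omega_n)$. By Lemma \ref{basic}(1), \eqref{proj}, \eqref{poly} and \eqref{moment}, this is a polynomial in finitely many moments of $\nu$. This proves (3).
\end{proof}

We now compute the limit in (3) for a continuum of types. We use standard facts on Herglotz functions, that is, analytic self-maps of the upper half-plane. Such a function $f$ has a representing measure whose absolutely continuous part has density $\pi^{-1}\operatorname{Im}f(u+i0)$. Pointwise convergence of Herglotz functions to a Herglotz function implies vague convergence of these measures.

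\begin{thm}\label{ac}
Let $z$ be bounded, measurable and injective. Suppose that $I$ has positive length and that the density $\rho$ of the absolutely continuous part of $\nu$ satisfies $\int_I\rho(u)^{-1}du<\infty$. The singular part of $\nu$ is arbitrary. Then, for every $n\ge1$, $\Pi_n$ is absolutely continuous and is given on $W_n\cap I^n$ by \eqref{density}.
\end{thm}

\begin{proof}
Let $\tau=\rho^{-1}du$ on $I$, and $\Pi=\Pi_n/(\theta)_{2n}$. Partition $I$ dyadically into intervals $I_j$ of length $h$. Let $\nu^h$ be obtained by moving half of $\nu(I_j)$ to each endpoint of $I_j$, and let $G_h$ and $H_h$ be the corresponding objects. By Theorem \ref{plancherel},
$$\Pi^h:=\sum_{w\text{ Bethe for }\nu^h}\frac{\delta_w}{\det H_h(w)}\longrightarrow\Pi\quad\text{weakly as }h\to0.$$

(a) For $t\in\R$, the equation $G_h(u)=t$ has exactly one solution $\xi_j(t)$ inside $I_j$. Put $r_j(t)=1/|G_h'(\xi_j(t))|$. If $u$ lies inside $I_j$ at distance $\delta\le h/2$ from the nearest endpoint, then
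$$|G_h'(u)|\ge\frac{\nu(I_j)}{2\delta^2},\qquad |G_h''(u)|\le\frac2\delta|G_h'(u)|.$$
By the Cauchy--Schwarz inequality, $h^2\le\nu(I_j)\tau(I_j)$. Since $|(\log r_j)'|=|G_h''|/G_h'^2$ at $\xi_j(t)$, we obtain
\begin{equation}\label{rj}
r_j(t)\le\tau(I_j),\qquad |r_j'(t)|\le\frac{2h}{\nu(I_j)}\,\tau(I_j).
\end{equation}
It follows that
\begin{equation}\label{equi}
\varpi(\vv):=\sup_h\sum_j\sup_{|t-t'|\le\vv}|r_j(t)-r_j(t')|\to0\qquad\text{as }\vv\to0.
\end{equation}
Indeed, fix $\eta>0$. The intervals with $\nu(I_j)\ge\eta h$ contribute at most $2\vv\tau(I)/\eta$. Each other interval has $h\le\eta\tau(I_j)$, so their union has length at most $\eta\tau(I)$. They contribute at most the $\tau$-measure of this union, which tends to zero with $\eta$, uniformly in $h$.

(b) In the interior of $I$, the representing measure of the Herglotz function $1/(G_h-t)$ is $\sum_jr_j(t)\delta_{\xi_j(t)}$. It converges vaguely there to the measure of $1/(G-t)$. By \eqref{rj} the limit is at most $\tau$, so it is absolutely continuous. As $\operatorname{Im}G(u+i0)=-\pi\rho(u)$ almost everywhere, every closed dyadic interval $J'$ in the interior of $I$ satisfies
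\begin{equation}\label{clark}
\lim_{h\to0}\sum_{j:\,I_j\subset J'}r_j(t)=\int_{J'}\frac{\rho(u)\,du}{|G(u+i0)-t|^2}.
\end{equation}

(c) Each cell $I_{j_1}\times\dots\times I_{j_n}$ contains at most one Bethe configuration $w$ of $\nu^h$, and then $w_a=\xi_{j_a}(t_a(w))$. Since $\Lambda(w)\ge0$,
$$\frac1{\det H_h(w)}\le\prod_ar_{j_a}(t_a(w))\le\prod_a\tau(I_{j_a}).$$
Hence $\Pi\le\tau^{\otimes n}$, and $\Pi$ is absolutely continuous. It now suffices to compute $\Pi(J)$ for boxes $J=J_1\times\dots\times J_n$, where $J_1<\dots<J_n$ are disjoint closed dyadic intervals in the interior of $I$.

For small $h$, each cell in $J$ contains exactly one Bethe configuration. The matrix $\Lambda$ is bounded on $J$, and $\max_j\tau(I_j)\to0$. Therefore, uniformly over these configurations,
$$\frac1{\det H_h(w)}=(1+o(1))\prod_ar_{j_a}(t_a(w)).$$
Choose functions $\bar t_a$ on $J$, constant on each box of a fixed dyadic subdivision, with $|\bar t_a-t_a|\le\vv$. By \eqref{rj} and \eqref{equi}, replacing $t_a$ by $\bar t_a$ changes the sum of the products over all cells in $J$ by at most $n\varpi(\vv)\tau(I)^{n-1}$. After this replacement the sum over each box of the subdivision factorizes, and \eqref{clark} applies. Since $\Pi(\partial J)=0$, letting $h\to0$ gives
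$$\Big|\Pi(J)-\int_J\prod_a\frac{\rho(w_a)\,dw_a}{|G(w_a+i0)-\bar t_a(w)|^2}\Big|\le n\varpi(\vv)\tau(I)^{n-1}.$$
The integrand is at most $\prod_a(\pi^2\rho(w_a))^{-1}$. Letting $\vv\to0$ and using dominated convergence proves \eqref{density}.
\end{proof}

\section{The spectrum for the first type Dirichlet form}

From now on $z=1/\gamma$, with $z(\infty)=0$ for the first type. Thus $0\le z\le1$, and $z$ vanishes at no more than one point. Both forms are defined on the algebra $\cA$ generated by the constants and by the functions $x(f)$ with $|f|\le Cz$ for some constant $C$. For $F\in\cA$ we have $|\nabla F(s)|\le C_Fz(s)$.

For \eqref{first}, this domain has the same closure as the class $\mathcal FC^1$ of $C^1$ cylinder functions used in \cite{FMW,Z}. Indeed, polynomials in finitely many $x_i$, $i\in\N$, belong to both classes. They approximate $\mathcal FC^1$ in the $C^1$ norm. They approximate $\cA$ in the form norm, on replacing each $f$ by $f1_{\{1,\dots,N\}}$ and using dominated convergence.

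Let $\sP=\bigoplus_n\sP_n$, a projection-valued measure on the disjoint union of the $W_n$. Let $\Sigma_+$ and $\Sigma_+^{\ess}$ be the sets of configurations in $\bigcup_n\Sigma_n$ and $\bigcup_n\Sigma_n^{\ess}$ all of whose roots are positive. Finally, put
$$w^*=\max\Sigma_1=\max\big(\{u:d(u)\ge2\}\cup\{u\notin K:G(u)=0\}\big).$$
The following lemma serves for both forms.

\begin{lem}\label{closure}
\begin{enumerate}
\item[$(1)$] Let $E$ be a measurable function on configurations with values in $[0,\infty]$. Suppose that $\EE(F,F)=\int E\,d\langle\sP F,F\rangle<\infty$ for all $F\in\cA$. Then $\sP(E=\infty)=0$, the form $(\EE,\cA)$ is closable, and its closure has generator $-E(\sP)$.
\item[$(2)$] Every $w\in\Sigma_n$ with $n\ge1$ satisfies $w_1\le w^*$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Since $z$ vanishes at no more than one point, each $x(f)$ is a bounded pointwise limit of elements of $\cA$. So $\cA$ is dense in $L^2(\mu)$, and $\sP(E=\infty)=0$. The closed form of $E(\sP)$ extends $\EE$, and it remains to show that $\cA$ is a core for it.

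By \eqref{poly}, $\cA$ is invariant under all $T_k$. By \eqref{proj} and Lemma \ref{basic}(1), it is then invariant under $Q(\sP_n)\pi_n$ for all symmetric polynomials $Q$. Let $F'$ be in the form domain and orthogonal to $\cA$ for the form norm, and let $F\in\cA$. On $W_n$, the finite signed measure $(1+E)\,d\langle\sP F,F'\rangle$ has compact support and annihilates all symmetric polynomials. So it vanishes. Hence $\langle F,F'\rangle=0$ for all $F\in\cA$, and $F'=0$.

(2) Suppose that $w_1>w^*$. Then $w$ is a Bethe configuration, so $\sum_aG(w_a)=\sum_at_a(w)=0$. The points of $K$ above $w^*$ are isolated, and $G$ has a zero between any two consecutive ones. So there is at most one such point. All roots therefore lie in $(w^*,\max K)$, where $G$ is continuous and has no zero. This contradicts $\sum_aG(w_a)=0$.
\end{proof}

\begin{thm}\label{main1}
Let $\alpha_\infty\in(0,\theta)$, and let $\gamma\ge1$ be any finite measurable weight. Then $(\EE^{(1)},\cA)$ is closable, $\sP$ is carried by $\Sigma_+$, and the generator of the closure is $L^{(1)}=-E^{(1)}(\sP)$, with $E^{(1)}$ as in \eqref{energies}. Consequently
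$$\sigma(-L^{(1)})=E^{(1)}(\Sigma_+),\qquad\sigma_{\ess}(-L^{(1)})=E^{(1)}(\Sigma_+^{\ess}),\qquad\operatorname{gap}(L^{(1)})=\frac{\alpha_\infty}{w^*}.$$
If $\gamma$ is injective, then $U$ turns $-L^{(1)}$ into multiplication by $E^{(1)}$.
\end{thm}

\begin{proof}
Take $\phi_\vv\in C^1(\R)$ with $\phi_\vv(u)=u/(u+\vv)$ on $[0,1]$. There
$$\phi_\vv[u,v]=\frac{\vv}{(u+\vv)(v+\vv)}\le\frac1{u\vee v}.$$
As $\vv\to0$, this tends to $0$ if $u,v>0$, and to $1/u$ if $u>0=v$. For $F\in\cA$ we have $|\nabla F(s)-\nabla F(t)|\le2C_F(z(s)\vee z(t))$. By dominated convergence, $\EE_{\phi_\vv}(F,F)\to\EE^{(1)}(F,F)<\infty$.

On the other hand, Theorem \ref{diagonal} gives $\EE_{\phi_\vv}(F,F)=\int E_{\phi_\vv}\,d\langle\sP F,F\rangle$. Only finitely many $n$ contribute, and
$$E_{\phi_\vv}(w)=\sum_a\frac1{w_a+\vv}\Big\{\int\frac{\vv\,\nu(du)}{u+\vv}+\sum_{b\ne a}\frac\vv{w_b+\vv}\Big\}.$$
The expression in braces lies in $[\alpha_\infty,\theta+n]$, and tends to $\alpha_\infty$ if all roots are positive. Put $E^{(1)}=\infty$ when a root is zero. Fatou's lemma shows that $\int E^{(1)}d\langle\sP F,F\rangle<\infty$. Dominated convergence then shows that this integral equals $\EE^{(1)}(F,F)$. So Lemma \ref{closure}(1) applies.

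The function $E^{(1)}$ is continuous on $\Sigma_+$. Its sublevel sets are compact, since $E^{(1)}(w)\ge\alpha_\infty\max(n,1/w_1)$ for $w\in\Sigma_n$, $n\geq1$. The formulas for the spectrum and the essential spectrum now follow from Theorem \ref{diagonal}, and the formula for the gap follows from Lemma \ref{closure}(2). The last assertion is Theorem \ref{plancherel}(1).
\end{proof}

In particular, the gap is always determined by linear functions, however small the masses are. In the countable case, $\{d=\infty\}$ is the set of limit points of the sequence $(1/\gamma_i)$, so
$$\inf\sigma_{\ess}(-L^{(1)})=\alpha_\infty\liminf_{i\to\infty}\gamma_i.$$
If moreover $\gamma\equiv1$, a configuration in $\Sigma_+$ has $l$ roots at $1$ and $r$ roots in $(0,1)$. Summing $(w_a-1)B_a(w)=0$ over the latter gives $E^{(1)}=l\alpha_\infty+r(r-1+\theta+2l)$. This agrees with the finite-dimensional recursion in \cite[Section 4]{FMW}.

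Let $\mathcal K$ be the set of finitely supported sequences $k=(k_i)_{i\ge1}$ of nonnegative integers.

\begin{cor}\label{discrete}
Consider the countable case with $1\le\gamma_1\le\gamma_2\le\cdots$ and $\gamma_i\to\infty$.
\begin{enumerate}
\item[$(1)$] Suppose that $(\gamma_i)$ is strictly increasing. For each $k\in\mathcal K$ there is exactly one Bethe configuration $w(k)$ with $k_i$ roots in $(1/\gamma_{i+1},1/\gamma_i)$ for all $i$. The functions $\Psi_{w(k)}$ form an orthogonal basis of $L^2(\mu)$, with norms given by \eqref{norms}. They are eigenfunctions of $-L^{(1)}$, and their eigenvalues satisfy
$$\alpha_\infty\sum_ik_i\gamma_i\le E^{(1)}(w(k))\le\alpha_\infty\sum_ik_i\gamma_{i+1}.$$
The spectral gap is the unique $\lambda\in(\alpha_\infty\gamma_1,\alpha_\infty\gamma_2)$ with $\sum_{i\in\N}\alpha_i\gamma_i/(\lambda-\alpha_\infty\gamma_i)=1$.
\item[$(2)$] With or without ties, \eqref{trace} holds. Thus $e^{tL^{(1)}}$ is of trace class if and only if $\sum_ie^{-t\alpha_\infty\gamma_i}<\infty$.
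\item[$(3)$] If $\gamma_i=i$, the number $\mathcal N(\lambda)$ of eigenvalues of $-L^{(1)}$ in $[0,\lambda]$, counted with multiplicity, satisfies $\log\mathcal N(\lambda)\sim\pi\sqrt{2\lambda/(3\alpha_\infty)}$ as $\lambda\to\infty$.
\end{enumerate}
\end{cor}

\begin{proof}
(1) Here $K=\{0\}\cup\{1/\gamma_i:i\geq1\}$ and $d(1/\gamma_i)=1$. So $\Sigma_+$ consists of the Bethe configurations, which by Lemma \ref{basic}(2) are the $w(k)$. This countable set carries $\sP$, and Theorem \ref{plancherel}(2) identifies the range of each $\sP(\{w(k)\})$. The bounds follow from the location of the roots. The equation for the gap is $G(\alpha_\infty/\lambda)=0$.

(2) Without ties, sum the bounds in (1) over $k$. In general apply (1) to the strictly increasing weights $\gamma_i(1+\delta i/(i+1))$. The new form lies between $\EE^{(1)}$ and $(1+\delta)\EE^{(1)}$. Use the min-max principle and let $\delta\to0$. It follows that the $j$-th eigenvalue of $-L^{(1)}$ lies between the $j$-th smallest members of the families $(\alpha_\infty\sum_ik_i\gamma_i)_{k\in\mathcal K}$ and $(\alpha_\infty\sum_ik_i\gamma_{i+1})_{k\in\mathcal K}$. This gives \eqref{trace}.

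(3) Let $p$ be the partition function and $M=\lfloor\lambda/\alpha_\infty\rfloor$. There are exactly $p(M)$ partitions of size at most $M$ with no part equal to $1$. So (1) gives $p(M)\le\mathcal N(\lambda)\le(M+1)p(M)$. Now use the Hardy--Ramanujan formula $\log p(M)\sim\pi\sqrt{2M/3}$.
\end{proof}

For a continuum of types, the same diffusion can be unitarily equivalent to a system with no interaction.

\begin{cor}
Let $\gamma$ be injective, and suppose that the density $\rho$ of the absolutely continuous part of $\nu$ satisfies $\int_0^1\rho(u)^{-1}du<\infty$. Then $-L^{(1)}$ is unitarily equivalent to the second quantization of multiplication by $\alpha_\infty/u$, acting in the symmetric Fock space over $L^2(0,1)$. On the orthogonal complement of the constants, its spectrum is $[\alpha_\infty,\infty)$ and is purely absolutely continuous.
\end{cor}

\begin{proof}
By Theorem \ref{ac}, $\Pi_n$ is equivalent to Lebesgue measure on $W_n\cap[0,1]^n$. Multiply by the square root of its density and apply Theorem \ref{main1}.
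\end{proof}

\begin{rem}\label{cantor}
In the countable case with bounded weights, $L^{(1)}$ can have singular continuous spectrum. We adapt an example of Donoghue \cite{D}. Let $\sigma$ be the Cantor measure on the Cantor set $C$, and define a probability measure $\nu$ by
$$\frac1{G(\zeta)}=\zeta+\int\frac{\sigma(du)}{u-\zeta}.$$
Off $C$, the measure $\nu$ consists of one atom in each component of $\R\setminus C$. For $u\in C$ we have $\sigma([u-\vv,u+\vv])/\vv\to\infty$, so $G(u+i\vv)\to0$. The singular part of $\nu$ is carried by the set where $|G(u+i\vv)|\to\infty$, and $C$ is Lebesgue null. Hence $\nu(C)=0$. After an affine change of variable, the smallest atom is at $0$ and the largest is at $1$. Regard the former as the type $\infty$, and the other atoms as the points $1/\gamma_i$. By Theorem \ref{plancherel}(2) and (3), $\Pi_1$ is a multiple of the representing measure of $1/G$, which is a Cantor measure. So $L^{(1)}$ has purely singular continuous spectrum on $\HH_1$.
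\end{rem}

\section{The spectrum for the second type Dirichlet form}

For the second type, $z=1/\gamma$ is positive everywhere. We keep the notation of Section 4.

\begin{thm}\label{main2}
Suppose that $\alpha$ is not a point mass, $\gamma\ge1$, and $\kappa=\alpha(\gamma)<\infty$. Then $(\EE^{(2)},\cA)$ is closable, $\sP$ is carried by $\Sigma_+$, and the generator of the closure is $L^{(2)}=-E^{(2)}(\sP)$, with $E^{(2)}$ as in \eqref{energies}. Consequently
$$\sigma(-L^{(2)})=E^{(2)}(\Sigma_+),\qquad\sigma_{\ess}(-L^{(2)})=E^{(2)}(\Sigma_+^{\ess}),\qquad\operatorname{gap}(L^{(2)})=\frac\kappa{w^*}.$$
If $\gamma$ is injective, then $U$ turns $-L^{(2)}$ into multiplication by $E^{(2)}$. Under the assumptions of Theorem \ref{ac}, the spectrum on the orthogonal complement of the constants is purely absolutely continuous.
\end{thm}

\begin{proof}
We have $\gamma(s)\gamma(t)(z(s)\vee z(t))^2\le\gamma(s)+\gamma(t)$ and $\mu(x(\gamma))=\kappa/\theta$. So $\EE^{(2)}$ is finite on $\cA$. Take $\phi_\vv(u)=-1/(u+\vv)$ on $[0,1]$, for which $\phi_\vv[u,v]=(u+\vv)^{-1}(v+\vv)^{-1}$. As $\vv\downarrow0$, the kernels increase to $\gamma(s)\gamma(t)$. The energies $E_{\phi_\vv}$ increase to $E^{(2)}$, which is infinite if a root is zero. Theorem \ref{diagonal} and monotone convergence give
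$$\EE^{(2)}(F,F)=\int E^{(2)}\,d\langle\sP F,F\rangle,\qquad F\in\cA.$$
Since $E^{(2)}(w)\ge\kappa\max(n,1/w_1)$ for $w\in\Sigma_n$, $n\geq1$, we conclude from Lemma \ref{closure} as in the proof of Theorem \ref{main1}. For $n\ge1$ the gradient of $E^{(2)}$ does not vanish on $(0,1]^n$. So $E^{(2)}$ maps absolutely continuous measures to absolutely continuous measures, which gives the last assertion.
\end{proof}

\begin{cor}
Let $S=\N$, with all $\alpha_i>0$, $1\le\gamma_1<\gamma_2<\cdots$, $\gamma_i\to\infty$ and $\sum_i\alpha_i\gamma_i<\infty$. Then the functions $\Psi_{w(k)}$, $k\in\mathcal K$, defined as in Corollary \ref{discrete}, form an orthogonal eigenbasis of $-L^{(2)}$, with eigenvalues $E^{(2)}(w(k))$. If $\gamma_i=i$, the eigenvalue counting function satisfies
$$\log\mathcal N(\lambda)\sim\pi\sqrt{2/3}\;\lambda^{1/4}\qquad\text{as }\lambda\to\infty.$$
\end{cor}

\begin{proof}
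The first assertion follows from Theorem \ref{main2} as in Corollary \ref{discrete}(1). Let $\gamma_i=i$, and note that $E^{(2)}$ is increasing in each $1/w_a$.

If $M:=\sum_i(i+1)k_i\le\sqrt\lambda-\kappa/2$, then $E^{(2)}(w(k))\le\kappa M+M^2\le\lambda$. Hence $\mathcal N(\lambda)\ge p(\lfloor\sqrt\lambda-\kappa/2\rfloor)$ for large $\lambda$.

Conversely, view $k$ as the partition with $k_i$ parts equal to $i$. Let $A$ be its largest part and $R$ the sum of the other parts. The sum of the squares of the parts is at most $A(A+R)$, so
$$E^{(2)}(w(k))\ge\kappa(A+R)+(A+R)^2-A(A+R)\ge\kappa A+R^2.$$
Hence $\mathcal N(\lambda)\le(1+\lambda/\kappa)(1+\sqrt\lambda)\,p(\lfloor\sqrt\lambda\rfloor)$. The Hardy--Ramanujan formula finishes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CQS} P. Caputo, M. Quattropani, F. Sau, \emph{Aldous' spectral gap phenomena in stochastic exchange models,} arXiv:2609.10450.

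\bibitem{D} W. F. Donoghue, \emph{On the perturbation of spectra,} Comm. Pure Appl. Math. 18(1965), 559--579.

\bibitem{FMW} S. Feng, L. Miclo, F.-Y. Wang, \emph{Poincar\'e inequality for Dirichlet distributions and infinite-dimensional generalizations,} Lat. Am. J. Probab. Math. Stat. 14(2017), 361--380; arXiv:1504.02829.

\bibitem{F} T. S. Ferguson, \emph{A Bayesian analysis of some nonparametric problems,} Ann. Statist. 1(1973), 209--230.

\bibitem{G} M. Gaudin, \emph{Diagonalisation d'une classe d'hamiltoniens de spin,} J. Physique 37(1976), 1087--1098.

\bibitem{I} P. Iliev, \emph{Gaudin models for some classical multivariate distributions,} arXiv:2608.18930.

\bibitem{KMT} E. G. Kalnins, W. Miller, M. V. Tratnik, \emph{Families of orthogonal and biorthogonal polynomials on the $N$-sphere,} SIAM J. Math. Anal. 22(1991), 272--294.

\bibitem{KS1} S. Kim, F. Sau, \emph{Spectral gap of the symmetric inclusion process,} Ann. Appl. Probab. 34(2024).

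\bibitem{KS2} S. Kim, F. Sau, \emph{One- and two-particle spectral gap identities for the symmetric inclusion process and related models,} arXiv:2412.01489.

\bibitem{Ko} V. E. Korepin, \emph{Calculation of norms of Bethe wave functions,} Comm. Math. Phys. 86(1982), 391--418.

\bibitem{MTV} E. Mukhin, V. Tarasov, A. Varchenko, \emph{Schubert calculus and representations of the general linear group,} J. Amer. Math. Soc. 22(2009), 909--940.

\bibitem{P} G. Peccati, \emph{Multiple integral representation for functionals of Dirichlet processes,} Bernoulli 14(2008), 91--124.

\bibitem{R} R. W. Richardson, \emph{Exact eigenstates of the pairing-force Hamiltonian. II,} J. Math. Phys. 6(1965), 1034--1051.

\bibitem{Sk} E. K. Sklyanin, \emph{Generating function of correlators in the $sl_2$ Gaudin model,} Lett. Math. Phys. 47(1999), 275--292.

\bibitem{S} W. Stannat, \emph{On the validity of the log-Sobolev inequality for symmetric Fleming--Viot operators,} Ann. Probab. 28(2000), 667--684.

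\bibitem{Sz} G. Szeg\H{o}, \emph{Orthogonal Polynomials,} 4th ed., Amer. Math. Soc., 1975, Section 6.8.

\bibitem{V} H. Volkmer, \emph{Generalized ellipsoidal and sphero-conal harmonics,} SIGMA 2(2006), Paper 071.

\bibitem{W} F.-Y. Wang, \emph{Functional inequalities for empty essential spectrum,} J. Funct. Anal. 170(2000), 219--245.

\bibitem{WZ} F.-Y. Wang, W. Zhang, \emph{Nash inequality for diffusion processes associated with Dirichlet distributions,} arXiv:1801.09209.

\bibitem{Z} W. Zhang, \emph{Weighted super Poincar\'e inequalities for infinite-dimensional extension of the Dirichlet distribution,} arXiv:1810.09359.

\end{thebibliography}
\end{document}
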